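\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\absip}[2]{\left|\left\langle#1,#2\right\rangle\right|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Amb}{Amb}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}

\title[Complement property versus phaseless reconstruction]{The Complement Property versus Phaseless Reconstruction}
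\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balan/Casazza/Edidin proved in 2006 that a real frame does phaseless reconstruction exactly when it has the complement property. For complex frames this property is only necessary, and it has been asked what should replace it. We show that nothing of the same kind can. Every real projective algebraic set is the set of ambiguities of a full spark frame of $4m-4$ vectors in some $\CC^m$. Deciding whether a complex frame does phaseless reconstruction is complete for the universal theory of the reals, even for full spark frames of at most $(4+\varepsilon)m$ vectors which are known to do weak phase retrieval. Every characterization by polynomial equations and inequalities has degree exponential in $m$. The completeness result also holds for real projections of rank at most two. Finally, we do weak phase retrieval in every $\CC^m$ with $4m-5$ vectors, which in infinitely many dimensions is too few for phaseless reconstruction.
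\end{abstract}

\maketitle

\section{Introduction}

In many problems of signal processing only the magnitudes of linear measurements can be observed. The first thing to decide about such measurements is whether they determine the signal.

\begin{definition}
Let $\Phi=\{\phi_j\}_{j=1}^n$ be a family of vectors in $\HH^m$.
\begin{enumerate}
\item $\Phi$ does {\bf phaseless reconstruction} if
\begin{equation}\label{E1}
\absip{x}{\phi_j}=\absip{y}{\phi_j},\mbox{ for all }j=1,2,\ldots,n,
\end{equation}
implies $x=\theta y$ for some $|\theta|=1$. For projections $\{P_j\}_{j=1}^n$ we replace \eqref{E1} by $\|P_jx\|=\|P_jy\|$.
\item $\Phi$ has the {\bf complement property} if, whenever it is split into two parts, one of the parts spans $\HH^m$.
\item $\Phi$ is {\bf full spark} if any $m$ of its vectors span $\HH^m$.
\end{enumerate}
\end{definition}

Balan/Casazza/Edidin \cite{BCE} showed that (1) and (2) are equivalent in $\RR^m$. In particular, any full spark family of $2m-1$ real vectors does phaseless reconstruction. In $\CC^m$ the complement property is necessary but not sufficient \cite{BCE,BCMN,BCNT}. Heinosaari, Mazzarella and Wolf \cite{HMW} showed that $4m-O(\log m)$ vectors are needed there. Bodmann and Hammen \cite{BH} constructed $4m-4$ vectors which suffice, and Conca, Edidin, Hering and Vinzant \cite{CEHV} proved that $4m-4$ generic vectors do. Vinzant \cite{V} found $11$ vectors which work in $\CC^4$. Recently, Huang and Kim \cite{HK} showed that this is optimal, and Kim \cite{Ki} found $19$ vectors which work in $\CC^6$. Both examples were verified by computer.

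Much less is known about how to test a given complex frame. The characterizations of Bandeira, Cahill, Mixon and Nelson \cite{BCMN} require a check at every vector of $\CC^m$, or at every matrix in a subspace. They left open the problem of finding a usable condition. Mixon \cite{Mi} points out that it is unclear how to carry out the matrix test, and that no complex counterpart of the complement property or of full spark has been found. Botelho-Andrade, Casazza, Nguyen and Tremain \cite{BCNT} showed that asking only for the phases of the coordinates of $x$ leads back to the same class of frames. They also introduced a larger class, the frames which do {\it weak phase retrieval}.

So the question is: {\it Is there a complex complement property?} We answer it in the negative, by showing that complex phaseless reconstruction encodes arbitrary systems of real polynomial equations.
\begin{enumerate}
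\item The set of ambiguities of a complex frame can be any real projective algebraic set, even for full spark frames of exactly $4m-4$ vectors (Corollary \ref{c:univ}). The affine slices of the set of frames doing phaseless reconstruction are exactly the open semialgebraic sets (Theorem \ref{t:slices}).
\item Deciding phaseless reconstruction in $\CC^m$ is $\forall\RR$-complete, even for full spark frames with $n\le(4+\varepsilon)m$ (Theorem \ref{t:complete}). In $\RR^m$, failure is certified by a subset of the vectors. In $\CC^m$, failure has no short certificate of any kind, unless $\mathrm{NP}=\exists\RR$.
\item Unconditionally, a characterization by polynomial equations and inequalities must have degree at least of order $16^m/m^2$, where the complement property has degree $m$. The same bound holds for any analogue of full spark for $4m-4$ vectors (Theorem \ref{t:degree}).
\item The frames in (1) and (2) all do weak phase retrieval. Also, $4m-5$ vectors can do weak phase retrieval in every $\CC^m$. This gives infinitely many dimensions in which it takes fewer vectors than phaseless reconstruction (Section \ref{s:weak}).
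\end{enumerate}

The difference between the two cases comes from the equation $\absip{z}{\phi}=\absip{z}{\psi}$ in a real unknown $z$. For real $\phi,\psi$ it factors into two linear equations, and choosing one factor for each measurement leads to the complement property. For complex $\phi,\psi$ it equates two sums of two squares, and this is enough to multiply.

Universality theorems of this type go back to Mn\"ev \cite{Mn}. It is also known that finding matrices of low rank in an arbitrary space of matrices encodes polynomial equations \cite{BFS}. Here the space must be cut out by about $4m$ measurements, each positive and of rank one.

Throughout, $\HH$ is $\RR$ or $\CC$, the vectors $e_a$ are the standard basis, and $\ip{x}{\phi}=\phi^*x$. A frame is a spanning family.

\section{Polynomial Equations versus Phaseless Reconstruction}

As in \cite{BCMN,HMW}, we record a pair of signals by a Hermitian matrix.

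\begin{definition}
An {\bf ambiguity} of $\Phi=\{\phi_j\}_{j=1}^n$ is a non-zero matrix $X=xx^*-yy^*$ with $\phi_j^*X\phi_j=0$ for all $j$. For projections the condition is $\tr(P_jX)=0$. The set of ambiguities, taken up to real multiples, is denoted by $\Amb(\Phi)$.
\end{definition}

\begin{observation}
We have $\phi^*X\phi=\absip{x}{\phi}^2-\absip{y}{\phi}^2$, and $X=0$ exactly when $x=\theta y$ with $|\theta|=1$. So a family does phaseless reconstruction if and only if it has no ambiguity.
\end{observation}

We will first put polynomial equations into a standard form.

\begin{definition}
A {\bf binomial system} $\Sigma$ in the unknown $z\in\RR^r$ is a finite list of equations of the forms
\[ z_az_b=z_cz_d\quad\mbox{with }\{a,b\}\cap\{c,d\}=\emptyset,\qquad\quad \ip{z}{\ell}=0\quad\mbox{with }\ell\in\RR^r.\]
We allow $a=b$ and $c=d$.
\end{definition}

\begin{lemma}\label{l:ver}
Let $F_1,\ldots,F_l$ be real forms of degree $D\ge1$ in $t\in\RR^s$, and let $r$ be the number of monomials $t^\alpha$ of degree $D$. There is a binomial system in $\RR^r$ whose non-zero solutions are the non-zero multiples of the vectors $(t^\alpha)_\alpha$, where $t\ne0$ is a real common zero of the $F_j$. Its binomial equations depend only on $s$ and $D$, and its vectors $\ell$ are the coefficient vectors of the $F_j$.
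\end{lemma}

\begin{proof}
Take all non-trivial equations $z_\alpha z_\beta=z_\gamma z_\delta$ with $\alpha+\beta=\gamma+\delta$. These define the Veronese variety \cite[Example 2.4]{H}, so a non-zero solution is $z=c\,(t^\alpha)_\alpha$ with $c$ and $t$ complex. We may assume $t_a=1$ for some $a$. Then $c$ and all the products $ct_b$ are coordinates of $z$, so $c$ and $t$ are real. The linear equations now say $F_j(t)=0$.
\end{proof}

Next we turn a binomial system $\Sigma$ into a frame. Let
\[ E=\{e_a\}_{a=1}^r\cup\{e_a+e_b,\ e_a+ie_b\}_{a<b}\subset\CC^r.\]
The matrices $\phi\phi^*$ with $\phi\in E$ span the space of all complex $r\times r$ matrices. Let $\Phi(\Sigma)$ consist of the following vectors in $\CC^r\oplus\CC^r$:
\begin{enumerate}
\item[(i)] $(\phi,\phi)$, $(\phi,-\phi)$ and $(\phi,i\phi)$, for each $\phi\in E$;
\item[(ii)] $(e_a+ie_b,\ e_a-ie_b)$, for each $a<b$;
\item[(iii)] $\big(e_a+e_b+i(e_c-e_d),\ e_a-e_b+i(e_c+e_d)\big)$, for each equation $z_az_b=z_cz_d$;
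\item[(iv)] $(\ell,0)$, for each equation $\ip{z}{\ell}=0$.
\end{enumerate}

\begin{theorem}\label{t:core}
The ambiguities of $\Phi(\Sigma)$ are exactly the matrices $\pm X_z$, where $z\in\RR^r$ is a non-zero solution of $\Sigma$ and
\[ X_z=\begin{bmatrix}zz^T&0\\0&-zz^T\end{bmatrix}.\]
\end{theorem}

\begin{proof}
Let $X=\left[\begin{smallmatrix}A&B\\B^*&C\end{smallmatrix}\right]$ be a non-zero Hermitian matrix of rank at most two. We evaluate its quadratic form on the four groups of vectors.

At $(\phi,\omega\phi)$ with $|\omega|=1$ the value is
\[ \phi^*(A+C)\phi+2\Re(\omega\,\phi^*B\phi).\]
This is zero for $\omega=1,-1,i$ exactly when $\phi^*(A+C)\phi=0=\phi^*B\phi$. So the form vanishes on (i) exactly when $B=0$ and $C=-A$. In this case $\rank X=2\rank A$, and so $A$ has rank one.

The values on (ii) are then $-4\Im A_{ab}$. They vanish exactly when $A$ is real, that is, when $X=\pm X_z$ for some $0\ne z\in\RR^r$.

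The value of $X_z$ on (iii) is
\[ (z_a+z_b)^2+(z_c-z_d)^2-(z_a-z_b)^2-(z_c+z_d)^2=4(z_az_b-z_cz_d),\]
and its value on (iv) is $\ip{z}{\ell}^2$. These vanish exactly when $z$ solves $\Sigma$. Finally, $X_z=xx^*-yy^*$ for $x=(z,0)$ and $y=(0,z)$.
\end{proof}

We draw three consequences from Theorem \ref{t:core}.

\begin{corollary}\label{c:amb}
Every real projective algebraic set is isomorphic to $\Amb(\Phi(\Sigma))$ for some binomial system $\Sigma$.
\end{corollary}

\begin{proof}
Define the set by forms of a common degree $D$ and apply Lemma \ref{l:ver}. For $z=(t^\alpha)_\alpha$, the entries of $zz^T$ run through all monomials of degree $2D$ in $t$. So $t\mapsto X_z$ is a Veronese embedding of projective space. By Theorem \ref{t:core} it maps the given set onto $\Amb(\Phi(\Sigma))$.
\end{proof}

In the real case, the families which fail phaseless reconstruction form an algebraic set, since failure of the complement property is expressed by vanishing minors. In the complex case, slices of the corresponding set are subject only to the obvious restrictions.

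\begin{theorem}\label{t:slices}
For $U\subset\RR^d$ the following are equivalent:
\begin{enumerate}
\item $U$ is open and semialgebraic.
\item There are $m,n$ and an affine map $s\mapsto\Phi_s$ from $\RR^d$ to $(\CC^m)^n$ so that $\Phi_s$ does phaseless reconstruction if and only if $s\in U$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$: The matrices $xx^*-yy^*$ are the Hermitian matrices with at most one positive and at most one negative eigenvalue. Those of norm one form a compact semialgebraic set. So the set of $s$ for which one of them is an ambiguity of $\Phi_s$ is closed, and it is semialgebraic by the Tarski--Seidenberg theorem.

$(1)\Rightarrow(2)$: By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, the closed semialgebraic set $\RR^d\setminus U$ is a finite union of sets
\[ C=\{s:p_1(s)\ge0,\ldots,p_l(s)\ge0\},\]
where the $p_j$ are polynomials. Fix an even $D\ge2$ which bounds all their degrees. For each such $C$ take new unknowns $t_0,\ldots,t_d,y_1,\ldots,y_l$ and the homogeneous equations
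\[ t_a=s_at_0\quad(1\le a\le d),\qquad y_j^D=t_0^D\,p_j(t_1/t_0,\ldots,t_d/t_0)\quad(1\le j\le l).\]
If $t_0=0$, all the unknowns vanish. So these equations have a non-zero real solution if and only if $s\in C$. Different sets $C$ use different unknowns, so the combined system has a non-zero real solution if and only if $s\notin U$.

Replace each linear equation by its products with all monomials of degree $D-1$. We now have forms of degree $D$ whose coefficients are affine in $s$. Let $\Sigma_s$ be the system given by Lemma \ref{l:ver}, and let $\Phi_s=\Phi(\Sigma_s)$. Only the vectors (iv) depend on $s$, and they do so affinely.
\end{proof}

The third consequence concerns stability. Suppose a real frame has the complement property and integer entries of modulus at most $2$. Given $x$ and $y$, split the frame according to whether $\ip{x}{\phi_j}\ip{y}{\phi_j}\ge0$. One part contains a basis. Its determinant has modulus at least one, so its least singular value is at least $(2m)^{1-m}$. Hence the vectors of magnitudes of $x$ and $y$ are at distance at least $(2m)^{1-m}\min\|x\pm y\|$. Complex frames can be worse by a full exponential.

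\begin{theorem}
For each even $m\ge6$ there is a frame of at most $m^2$ vectors in $\CC^m$, with Gaussian integer entries of modulus at most $2$, which does phaseless reconstruction and for which there are orthogonal unit vectors $x,y$ with
\[ \sum_j\Big|\absip{x}{\phi_j}-\absip{y}{\phi_j}\Big|\le 2^{-2^{m/2-2}}.\]
\end{theorem}

\begin{proof}
Write $m=2k+2$ and $r=k+1$. Let $\Sigma$ be the repeated squaring system
\[ z_0=2z_1,\qquad z_0z_{a+1}=z_a^2\quad(1\le a<k),\qquad z_k=0.\]
Working down from $z_k$, we see that its only solution is zero. So $\Phi(\Sigma)$ does phaseless reconstruction. It has $3r^2+r(r+1)/2\le m^2$ vectors. The vector $z$ with $z_0=1$ and $z_a=2^{-2^{a-1}}$ for $a\ge1$ solves every equation but the last. So $(z,0)$ and $(0,z)$ have the same magnitudes except at $(e_k,0)$, where these differ by $z_k$. Now divide by $\|z\|\ge1$.
\end{proof}

\section{Frames with Few Vectors}

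The frames $\Phi(\Sigma)$ are very redundant and have many linear dependencies. We will remove both defects without changing the ambiguities.

In this section $\CC^m=\CC^k\oplus W$, where $W=\CC^r\oplus\CC^r$, and matrices on $W$ are extended by zero. Let $f_0,\ldots,f_{k-1}$ be the standard basis of $\CC^k$, and let $f_k,\ldots,f_{m-1}$ be the orthogonal basis
\[ (e_1,e_1),\ (ie_1,-ie_1),\ \ldots,\ (e_r,e_r),\ (ie_r,-ie_r)\]
of $W$.

\begin{observation}\label{o:real}
A real linear combination of $f_k,\ldots,f_{m-1}$ has the form $(\phi,\overline\phi)$. So if $v\in\CC^m$ has such a component in $W$, then $v^*X_zv=0$ for all $z\in\RR^r$.
\end{observation}

Choose complex numbers $\omega_0,\ldots,\omega_{m-1}$ with
\begin{equation}\label{E2}
\omega_a=1\mbox{ for }a\ge k,\qquad \overline{\omega_a}\,\omega_b\notin\RR\mbox{ for }a<k\mbox{ and }a<b.
\end{equation}
For $t\in\RR$ put
\[ \gamma(t)=\sum_{a=0}^{m-1}t^af_a,\qquad \widetilde\gamma(t)=\sum_{a=0}^{m-1}\omega_at^af_a.\]
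The next lemma adapts the anti-diagonal argument of \cite{HMW}. Measurements along curves are used in this way in \cite{BH,Ke}. The change here is that the two curves agree on $W$.

\begin{lemma}\label{l:curves}
Let $X=xx^*-yy^*\ne0$. If $\gamma(t)^*X\gamma(t)=\widetilde\gamma(t)^*X\widetilde\gamma(t)=0$ for all real $t$, then $x,y\in W$.
\end{lemma}

\begin{proof}
In this proof, write $x_a=\ip{x}{f_a}$, and similarly for other vectors. Let $a$ be the least index with $(x_a,y_a)\ne(0,0)$. The coefficient of $t^{2a}$ in the first identity gives $|x_a|=|y_a|$. Multiplying $y$ by a scalar of modulus one, we may assume $x_a=y_a$. Let $u=x+y$ and $v=x-y\ne0$. The first non-zero coordinate of $u$ is $u_a$, and that of $v$ is $v_b$ for some $b>a$. For every $\phi$,
\[ \phi^*X\phi=\Re\big(\ip{u}{\phi}\overline{\ip{v}{\phi}}\big).\]
So the coefficients of $t^{a+b}$ in the two identities give
\[ \Re(u_a\overline{v_b})=0=\Re(\overline{\omega_a}\,\omega_b\,u_a\overline{v_b}).\]
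Since $u_a\overline{v_b}\ne0$, the number $\overline{\omega_a}\,\omega_b$ is real. By \eqref{E2}, $a\ge k$.
\end{proof}

For the rest of the section, let $\Phi(\Sigma)=\{\psi_j\}_{j=1}^N\subset W$.

\begin{theorem}\label{t:explicit}
For every $k\ge N$ there is a full spark frame of $4m-2+N$ vectors in $\CC^m$, $m=k+2r$, whose ambiguities are those of $\Phi(\Sigma)$. If $\Sigma$ has integer coefficients, the frame has Gaussian integer entries and can be computed in time polynomial in $k$ and the size of $\Sigma$.
\end{theorem}

\begin{proof}
Let $\omega_a=1+i(k-a)$ for $a<k$, so that \eqref{E2} holds. Let $H\ge1$ be an integer bounding the moduli of the $\omega_a$ and of the coefficients of the $\psi_j$ in the basis $\{f_a\}$. Put $K=m!\,H^m+1$. The frame consists of
\begin{align*}
v_\nu&=\gamma(K^\nu), && 1\le\nu\le2m-1,\\
v_\nu&=\widetilde\gamma(K^\nu), && 2m\le\nu\le4m-2,\\
v_{-j}&=\psi_j+\sum_{a<k}K^{j(m-a)}f_a, && 1\le j\le N.
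\end{align*}
In the integer case its entries have polynomially many bits, which gives the last claim.

Let $X=xx^*-yy^*$ be an ambiguity. The two polynomials in Lemma \ref{l:curves} have degree at most $2m-2$, and each has $2m-1$ zeros. So they vanish, and $x,y\in W$. The vectors $v_{-j}$ then show that $X$ is an ambiguity of $\Phi(\Sigma)$. The converse follows from Theorem \ref{t:core} and Observation \ref{o:real}.

It remains to check full spark. Divide $v_{-j}$ by $K^{jm}$. Then for every $\nu$, the coefficient of $f_a$ in $v_\nu$ has the form $cK^e$, where $|c|\le H$ and $e\le\nu a$ is an integer. If $\nu>0$ or $a<k$, then $|c|\ge1$ and $e=\nu a$.

Take labels $\nu_0<\cdots<\nu_{m-1}$ and expand the determinant of these $m$ vectors in the basis $\{f_a\}$. A label $\nu_a$ can be negative only if $a<N\le k$. So the diagonal term has modulus at least $K^L$, where $L=\sum_a\nu_aa$. By the strict rearrangement inequality, every other term has modulus at most $H^mK^{L-1}$. Since $K>m!\,H^m$, the determinant is not zero.
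\end{proof}

With a generic choice we can reach exactly $4m-4$ vectors. The proof is a dimension count in the manner of \cite{BCE,CEHV}.

\begin{theorem}\label{t:generic}
Let $k=2N$, $m=k+2r$ and $n=4m-4$. For $N<j\le n$ put $\psi_j=\sum_{a=0}^{2r-1}j^af_{k+a}$. For all $\xi=(\xi_j)_{j=1}^n\in(\CC^k)^n$ outside a semialgebraic set with empty interior, $\{\xi_j+\psi_j\}_{j=1}^n$ is a full spark frame whose ambiguities are those of $\Phi(\Sigma)$.
\end{theorem}

\begin{proof}
Any $2r$ of the $\psi_j$ with $j>N$ span $W$, by the Vandermonde determinant. Any $m$ indices include $2r$ such $j$. Taking $\xi_j=0$ for these, and a basis of $\CC^k$ for the others, shows that the corresponding determinant is a non-zero polynomial in $\xi$. So the frame is full spark for generic $\xi$.

By Theorem \ref{t:core} and Observation \ref{o:real}, for every $\xi$ the ambiguities supported on $W$ are those of $\Phi(\Sigma)$. We must exclude all others. Write $X=xx^*-yy^*=\left[\begin{smallmatrix}A&B\\B^*&C\end{smallmatrix}\right]$ with respect to $\CC^k\oplus W$. The $j$th equation is
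\[ \xi_j^*A\xi_j+2\Re(\xi_j^*B\psi_j)+\psi_j^*C\psi_j=0.\]
If $A\ne0$ or $B\psi_j\ne0$, it confines $\xi_j$ to a set of real codimension at least one. There are two cases.

\vskip12pt
\noindent{\bf Case 1}: $A\ne0$.
\vskip12pt
All $n=4m-4$ equations are non-trivial. Up to real multiples, the Hermitian matrices of rank at most two form a set of dimension $4m-5<n$.

\vskip12pt
\noindent{\bf Case 2}: $A=0$ and $B\ne0$.
\vskip12pt
Since $A=0$, the components of $x$ and $y$ in $\CC^k$ can be taken equal. So these $X$ form a set of dimension at most $2k+8r$. The kernel of $B$ contains fewer than $2r$ of the $\psi_j$ with $j>N$. So the number of non-trivial equations is at least
\[ n-N-2r=4k+6r-4-N>2k+8r,\]
where we used $k=2N$ and $N\ge3r^2$.
\vskip12pt

In both cases, the pairs $(\RR X,\xi)$ which solve all the equations form a semialgebraic set of dimension less than $2kn$. Its projection to $(\CC^k)^n$ has empty interior.
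\end{proof}

Combining Corollary \ref{c:amb} and Theorem \ref{t:generic}:

\begin{corollary}\label{c:univ}
Every real projective algebraic set is isomorphic to $\Amb(\Phi)$ for a full spark frame $\Phi$ of $4m-4$ vectors in some $\CC^m$.
\end{corollary}

The frames of this section have the complement property, since they are full spark and have at least $2m-1$ vectors.

\section{Criteria for Phaseless Reconstruction}

The class $\exists\RR$ consists of the decision problems which reduce in polynomial time to the following one: does a given Boolean combination of polynomial equations and inequalities with integer coefficients have a real solution? It contains $\mathrm{NP}$ and is generally believed to be larger. The complements of its problems form the class $\forall\RR$. We start from the following complete problem.

\begin{theorem}[Abrahamsen/Adamaszek/Miltzow \cite{AAM}]\label{t:AAM}
It is $\exists\RR$-complete to decide whether a system of equations of the forms $t_a=1$, $t_a+t_b=t_c$ and $t_at_b=1$ has a solution with all unknowns in $[1/2,2]$.
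\end{theorem}

\begin{theorem}\label{t:complete}
Deciding whether a frame in $\CC^m$ with Gaussian integer entries does phaseless reconstruction is $\forall\RR$-complete. Moreover:
\begin{enumerate}
\item For each fixed $\varepsilon>0$, the problem is $\forall\RR$-hard for full spark frames of at most $(4+\varepsilon)m$ vectors.
\item Under randomized polynomial time reductions, it is $\forall\RR$-hard for full spark frames of exactly $4m-4$ vectors.
\end{enumerate}
\end{theorem}

\begin{proof}
Phaseless reconstruction says that for all $x$ and $y$, the equations $\phi_j^*(xx^*-yy^*)\phi_j=0$ imply $xx^*=yy^*$. So the problem is in $\forall\RR$.

Take a system as in Theorem \ref{t:AAM}, and add unknowns $t_0$ and $y_a$. Replace the three kinds of equations by
\[ t_0(t_a-t_0)=0,\qquad t_0(t_a+t_b-t_c)=0,\qquad t_at_b=t_0^2,\]
and for each original unknown $t_a$ add the equation
\[ y_a^2=(2t_a-t_0)(2t_0-t_a).\]
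If $t_0=0$, this reads $y_a^2+2t_a^2=0$, so all the unknowns vanish. If $t_0=1$, it can be solved for $y_a$ exactly when $1/2\le t_a\le2$. So the new quadratic forms have a non-zero real common zero if and only if the given system is solvable.

Lemma \ref{l:ver} with $D=2$ turns these forms into a binomial system $\Sigma$ of polynomial size with integer coefficients. By Theorem \ref{t:core}, $\Phi(\Sigma)$ does phaseless reconstruction if and only if the given system is not solvable. This proves completeness. For (1), apply Theorem \ref{t:explicit} with $k=N\lceil1/\varepsilon\rceil$.

For (2), apply Theorem \ref{t:generic} with a random $\xi$. Full spark fails only on the zero sets of at most $2^n$ non-zero determinants of degree at most $m$. The set of $\xi$ with an ambiguity not supported on $W$ is defined by an existential formula with polynomially many variables and polynomials, all of degree at most four. By singly exponential quantifier elimination \cite[Theorem 14.16]{BPR}, this set is described by the signs of $2^{m^{O(1)}}$ non-zero polynomials of degree $2^{m^{O(1)}}$. It has empty interior, so the product of these polynomials vanishes on it.

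Hence all exceptional $\xi$ are zeros of one non-zero polynomial of degree $2^{m^{O(1)}}$ in their real and imaginary parts. By the Schwartz--Zippel lemma, random Gaussian integers with $m^{O(1)}$ bits avoid these zeros with probability at least $1-2^{-m}$.
\end{proof}

In the real case, a splitting into two parts which do not span is a certificate of failure that can be checked in polynomial time.

\begin{corollary}
Failure of phaseless reconstruction in $\CC^m$ has certificates of polynomial length, checkable in polynomial time, if and only if $\mathrm{NP}=\exists\RR$.
\end{corollary}

Real projections do phaseless reconstruction if and only if every choice of orthonormal bases for their ranges gives a family with the complement property \cite{CCPW}. This is an infinite list of conditions. The next theorem shows that the difficulty is already present in rank two.

\begin{theorem}
Deciding whether the projections onto given rational subspaces of $\RR^m$ of dimension at most two do phaseless reconstruction is $\forall\RR$-complete.
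\end{theorem}

\begin{proof}
Membership in $\forall\RR$ is as before. Given a binomial system $\Sigma$ with integer coefficients, take the following subspaces of $\RR^r\oplus\RR^r$:
\begin{enumerate}
\item[(i)] the lines through $(\phi,0)$ and through $(0,\phi)$, for $\phi=e_a$ and $\phi=e_a+e_b$;
\item[(ii)] $\spn\{(e_a,e_b),(e_b,-e_a)\}$, for each $a<b$;
\item[(iii)] $\spn\{(e_a,e_b),(e_c,-e_d)\}$, for each equation $z_az_b=z_cz_d$;
\item[(iv)] $\spn\{(\ell,\ell)\}$, for each equation $\ip{z}{\ell}=0$.
\end{enumerate}
In (ii) and (iii) the two vectors are orthogonal and have norm $\sqrt2$.

Let $X=\left[\begin{smallmatrix}A&B\\B^T&C\end{smallmatrix}\right]$ be an ambiguity. By (i), $A=C=0$, and so $B$ has rank one. For (ii) we have $\tr(PX)=B_{ab}-B_{ba}$, so $B=\pm zz^T$ with $z\ne0$. For (iii) we have $\tr(PX)=B_{ab}-B_{cd}$, and (iv) gives $\ip{z}{\ell}=0$. So $z$ solves $\Sigma$. Conversely, if $z\ne0$ solves $\Sigma$, the same formulas show that $x=(z,z)$ and $y=(z,-z)$ give an ambiguity. Now use the systems $\Sigma$ from the proof of Theorem \ref{t:complete}.
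\end{proof}

We now give an obstruction which needs no assumption from complexity theory.

\begin{definition}
A {\bf criterion of degree} $\delta$ for $n$ vectors in $\CC^m$ is a Boolean combination of finitely many conditions $g>0$, $g=0$, $g<0$. Here the $g$ are real polynomials of degree at most $\delta$ in the real and imaginary parts of the entries of the vectors.
\end{definition}

The number of conditions is not restricted. The complement property and full spark are criteria of degree $m$. More generally, any finite test of ranks or signatures of matrices of size at most $p$, with entries of degree at most $q$, is a criterion of degree $pq$.

\begin{theorem}[Conca/Edidin/Hering/Vinzant \cite{CEHV}]\label{t:CEHV}
Let $m\ge2$. The families of $4m-4$ vectors in $\CC^m$ which fail phaseless reconstruction lie in a proper real algebraic subset. If $m-1$ is a power of two, no family of $4m-5$ vectors does phaseless reconstruction.
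\end{theorem}

Their proof uses the projective variety of complex $m\times m$ matrices of rank at most two. It has dimension $4m-5$, and by \cite[Example 19.10]{H} its degree is
\[ D_m=\prod_{a=0}^{m-3}\frac{\binom{m+a}{2}}{\binom{2+a}{2}}=\frac{1}{2m-3}\binom{2m-3}{m-1}^2,\]
which is of order $16^m/m^2$. This variety gives an equation of exponential degree for the exceptional frames. We use the same geometry to show that such a degree cannot be avoided.

\begin{theorem}\label{t:degree}
Let $m\ge2$. A criterion for $n$ vectors in $\CC^m$ has degree at least $2D_m$ in each of the following cases:
\begin{enumerate}
\item $n=4m-4$, the criterion implies phaseless reconstruction, and it holds on a dense set.
\item $n\ge4m-4$, and the criterion is equivalent to phaseless reconstruction.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (2) follows from (1) and Theorem \ref{t:CEHV} by setting all but $4m-4$ of the vectors equal to zero. For (1), let $G$ be the product of the non-zero polynomials in the criterion. Suppose $\Phi$ fails phaseless reconstruction. Then $G(\Phi)=0$, since otherwise the criterion would fail in a whole neighborhood of $\Phi$.

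Regard $G$ as a polynomial in $u_j=\phi_j$ and $v_j=\overline{\phi_j}$, and let these vary independently in $\CC^m$. Consider the complex variety
\[ J=\{(X,(u_j,v_j)_{j=1}^n):\ \rank X=2,\ v_j^TXu_j=0\mbox{ for all }j\}.\]
The group $GL_m\times GL_m$ acts transitively on the matrices of rank two, and for each such $X$ the quadric $v^TXu=0$ is irreducible. So $J$ is irreducible.

The real points of $J$ are those with $X=X^*$ and $v_j=\overline{u_j}$. At a real point, either $X$ is indefinite and is an ambiguity of $\{u_j\}$, or $X$ is semidefinite and all $u_j$ lie in its kernel. In both cases $\{u_j\}$ fails phaseless reconstruction, so $G$ vanishes. The real point with $X=e_1e_1^*-e_2e_2^*$ and all $u_j=e_1+e_2$ is a smooth point of $J$. So the real points are Zariski dense, and $G$ vanishes on $J$. By irreducibility, one non-zero polynomial $g$ of the criterion vanishes on $J$.

Now choose the first $4m-5$ pairs $(u_j,v_j)$ generically. Then $g$ remains a non-zero polynomial in the last pair $(u,v)$. We claim that the $4m-5$ hyperplanes $v_j^TXu_j=0$ contain exactly $D_m$ common matrices of rank two, up to scalars.

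They miss the matrices of rank one, which form a projective variety of dimension $2m-2<4m-5$. On the incidence variety for these $4m-5$ pairs, with $X$ of rank two and taken up to scalars, the equations have independent differentials unless $Xu_j=X^Tv_j=0$ for some $j$. This incidence variety is irreducible and has the same dimension as the space of pairs. So a generic choice avoids the image of the exceptional subset, and by Sard's theorem the intersection is transverse. The claim follows from the definition of degree.

Call these matrices $X_1,\ldots,X_{D_m}$. As a polynomial in $(u,v)$, $g$ vanishes on each of the $D_m$ distinct irreducible quadrics $v^TX_lu=0$. So its degree is at least $2D_m$.
\end{proof}

These theorems do not exclude useful sufficient conditions for special frames, or for frames with many more vectors. We do not know whether the reduction in Theorem \ref{t:complete}(2) can be made deterministic.

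\section{Weak Phase Retrieval}\label{s:weak}

We end with the weaker notion introduced in \cite{BCNT}.

\begin{definition}
Two vectors $x,y\in\HH^m$ {\bf weakly have the same phase} if there is a $|\theta|=1$ so that $x_a$ is a positive multiple of $\theta y_a$ at every coordinate where both are non-zero. A family $\Phi$ does {\bf weak phase retrieval} if this holds whenever $x$ and $y$ satisfy \eqref{E1}.
\end{definition}

In the real case, weak phase retrieval is governed by disjointly supported vectors \cite{BCGJT,CA}. We need one direction of this in the complex case.

\begin{proposition}\label{p:weak}
Suppose every ambiguity of $\Phi$ has the form $pp^*-qq^*$, where $p$ and $q$ are non-zero and disjointly supported. Then $\Phi$ does weak phase retrieval.
\end{proposition}

\begin{proof}
Let $x,y$ satisfy \eqref{E1}. If $xx^*=yy^*$ we are done. Otherwise $xx^*-yy^*=pp^*-qq^*$. The range of this matrix is the plane $\spn\{p,q\}$, and it lies in $\spn\{x,y\}$. So
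\[ x=\alpha p+\beta q,\qquad y=\alpha'p+\beta'q.\]
Comparing the coefficients of $pq^*$ gives $\alpha\overline\beta=\alpha'\overline{\beta'}$. If all four scalars are non-zero, then $\alpha/\alpha'$ is a positive multiple of $\beta/\beta'$, and we let $\theta$ be their common phase. If one of them is zero, the coordinates where $x$ and $y$ are both non-zero lie in just one of the two supports. There $x$ and $y$ are proportional.
\end{proof}

\begin{corollary}
All the frames constructed in Sections 2 and 3 do weak phase retrieval. In particular, Corollary \ref{c:univ} and Theorem \ref{t:complete} hold for frames which do weak phase retrieval. Deciding weak phase retrieval in $\CC^m$ is also $\forall\RR$-complete.
\end{corollary}

\begin{proof}
The matrices $\pm X_z$ have the form required in Proposition \ref{p:weak}. This gives the first two claims.

Vectors $x,y$ weakly have the same phase exactly when $x_a\overline{y_a}\,\overline{x_b}\,y_b\in[0,\infty)$ for all $a,b$. So the last problem is in $\forall\RR$. For hardness, replace each vector $(\phi,\psi)$ of $\Phi(\Sigma)$ by $(\phi+\psi,\phi-\psi)$. This map is a multiple of a unitary. So if $\Sigma$ has only the zero solution, the new frame does phaseless reconstruction. If $z\ne0$ solves $\Sigma$, then $(z,z)$ and $(z,-z)$ satisfy \eqref{E1} for the new frame, and they do not weakly have the same phase.
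\end{proof}

Weak phase retrieval was introduced in the hope that it would need fewer vectors than phaseless reconstruction. In $\RR^m$ it needs at least $2m-2$ vectors \cite{BCGJT}, so the $m+1$ vectors proposed in \cite{BCNT} cannot work for $m\ge4$. In the complex case there is a saving in infinitely many dimensions.

\begin{theorem}\label{t:weak}
For every $m\ge2$ there is a frame of $4m-5$ vectors in $\CC^m$ whose only ambiguities are the non-zero real multiples of $e_{m-1}e_{m-1}^*-e_me_m^*$. This frame does weak phase retrieval.
\end{theorem}

\begin{proof}
Use the notation of Section 3 with $r=1$, $k=m-2$, and $\omega_a=e^{\pi i(k-a)/m}$ for $a<k$. Then \eqref{E2} holds. Take the vectors
\[ \gamma(1),\ldots,\gamma(2m-1),\qquad\widetilde\gamma(1),\ldots,\widetilde\gamma(2m-4).\]
Let $X$ be an ambiguity, and put $h(t)=\gamma(t)^*X\gamma(t)$ and $\widetilde h(t)=\widetilde\gamma(t)^*X\widetilde\gamma(t)$. The polynomial $h$ has degree at most $2m-2$ and has $2m-1$ zeros, so $h=0$.

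Since $|\omega_0|=1$ and $\omega_{m-2}=\omega_{m-1}=1$, the coefficients of $1$, $t^{2m-3}$ and $t^{2m-2}$ are the same in $\widetilde h$ as in $h$. So $\widetilde h$ has degree at most $2m-4$ and vanishes at $0,1,\ldots,2m-4$. Hence $\widetilde h=0$.

By Lemma \ref{l:curves}, $X$ is supported on $W=\spn\{e_{m-1},e_m\}$. Write it there as $\left[\begin{smallmatrix}A&B\\\overline B&C\end{smallmatrix}\right]$. The component of $\gamma(t)$ in $W$ is $t^{m-2}(1+it,1-it)$. So $h=0$ says
\[ (A+C)(1+t^2)+2(1-t^2)\Re B+4t\Im B=0,\mbox{ for all }t.\]
This gives $B=0$ and $C=-A$. Conversely, these matrices are ambiguities by Observation \ref{o:real}. Now apply Proposition \ref{p:weak}.
\end{proof}

Combining Theorems \ref{t:CEHV} and \ref{t:weak}:

\begin{corollary}
If $m-1$ is a power of two, then weak phase retrieval in $\CC^m$ can be done with strictly fewer vectors than phaseless reconstruction.
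\end{corollary}

We do not know whether $4m-5$ is the least possible number in all of these dimensions.

\end{document}
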